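# Mediated Persuasion in Pure Strategies: The Two-State Solution and the Fragility of Common Interests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender chooses an experiment, a mediator simultaneously chooses a garbling, and a receiver sees both choices and the garbled signal. We study pure equilibria, allowing finite message and signal spaces of any size. With two states we characterize all equilibrium outcomes, for arbitrary bounded utilities. We then show that the game can be discontinuous at common interests. Suppose the sender's utility has a smooth, nondegenerate, interior optimum, and the mediator's utility differs from it by a small bias. With two states and an asymmetric optimal experiment, an explicit open cone of biases removes every nearly efficient equilibrium. For an open class of utilities only babbling remains. With three or more optimal signals, even the first-order conditions may have no solution near the optimum. They have one for every small bias if the space of factorizations of the optimal experiment has a component with nonzero Euler characteristic. They have none, for an open cone of biases, if that experiment is sufficiently weak. For symmetric three-state experiments the dividing line is an accuracy of one half.

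**JEL Classification:** C72, D82, D83.

**Keywords:** persuasion, mediation, garbling, small bias, stochastic factorization, fixed point index.

## 1 Introduction and Literature Setting

If an intermediary wants almost exactly what the source of information wants, will the information get through? We ask this in the mediated persuasion game of Kosenko (2020). An issuer designs evidence and a rating agency designs a procedure for turning evidence into ratings, and neither sees the other's design in advance. With identical preferences they can attain the optimum of Kamenica and Gentzkow (2011). If either moved first, a small disagreement would cost little, since the leader could leave the common optimum available to the follower. We show that with simultaneous moves and pure strategies it can cost the entire value of communication.

Kosenko leaves two matters open. The first is to characterize equilibrium outcomes for arbitrary utilities, which he expects to involve "convex basins". The second is his contention that diverging preferences quickly leave only the uninformative equilibrium. His formal result on this assumes that one player's utility is globally strictly concave. Our contributions address both.

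First, Theorem 3.1 characterizes the pure equilibrium outcomes with two states, for arbitrary bounded utilities and any finite number of messages and signals. Either the sender obtains her unmediated optimum, or the outcome concavifies the mediator's utility on an interval and passes an explicit two-parameter test for the sender.

Second, we show that an arbitrarily small divergence can be enough. Here we assume that the sender's problem is *regular*: its optimum is informative, unique, interior, smooth and nondegenerate. There are two sources of failure.

- With two states, the sender may want to exchange the meanings of the ratings. For every regular problem with an asymmetric optimal experiment, Theorem 5.1 identifies, up to boundary cases, the biases that destroy all nearly efficient equilibria. A small reward for issuing the rarer rating is one of them. For an open class of utilities, only babbling then survives.
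- With three or more signals, there may be no rest point even against small deviations. An experiment can be split between the two players in many ways. Theorem 4.1 finds a rest point whenever the space of splittings has a component with nonzero Euler characteristic. Theorem 5.2 shows that for weak experiments an open cone of biases leaves none near the optimum, however many messages are available. For symmetric three-state experiments, the two theorems meet where the signal is correct half of the time.

Arieli, Babichenko and Sandomirskiy (2022) solve the sequential game, and note that the simultaneous one had been analyzed only with binary states and signals. Our condition for the mediator extends their affine domination, which builds on Lipnowski, Mathevet and Wei (2020), beyond the convex hull of the posteriors. We derive it from prices of the kind used by Dworczak and Martini (2019). Against a fixed garbling, the sender faces the problem of Le Treust and Tomala (2019) and Tsakas and Tsakas (2021). Her deviations include the falsifications of Perez-Richet and Skreta (2022).

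In the cheap talk model of Crawford and Sobel (1982), the best equilibrium approaches efficiency as the bias vanishes, under standard assumptions (Spector 2000; Dilmé 2022). The fragility results of Diehl and Kuzmics (2021) and Barton (2025) start from a sender with state-independent preferences. Ours start from common interests and a unique optimal outcome.

The description of stochastic factorizations by nested simplices, and their topology in the plane, are due to Mond, Smith and van Straten (2003). Krone and Kubjas (2021) study infinitesimal motions of factorizations, and our balance equations are in the spirit of their dual cones. The link between the index of an attracting set of equilibria and its Euler characteristic comes from Demichelis and Ritzberger (2003). These tools suggest where an equilibrium might be lost. Showing that it is lost, under a change in utilities over beliefs alone and for all message spaces at once, takes a separate argument.

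## 2 Environment

There are $n$ states, with a full-support prior $\pi$. The sets $E$ of messages and $S$ of signals are finite, with $|S|\ge|E|$. The sender (she) chooses a column-stochastic $E\times\Omega$ matrix $X$. The mediator (he) simultaneously chooses a column-stochastic $S\times E$ matrix $\Sigma$. The receiver observes both matrices and a signal drawn from $B=\Sigma X$.

Utilities $u_S,u_M$ are bounded functions of the receiver's posterior. Any such functions can arise, for instance when the receiver reports her belief under quadratic loss.

A nonzero row $r\in\mathbb R^n_+$ of an experiment has probability $\pi\cdot r$ and posterior $\beta(r)=(\pi_\omega r_\omega/\pi\cdot r)_\omega$. For a utility $u$ put

$$\hat u(r)=(\pi\cdot r)\,u(\beta(r)),\qquad \hat u(0)=0,\qquad U(B)=\sum_s\hat u(B_s).$$

If $u$ has affine tangent $T$ at $\beta(r)$, the derivative of $\hat u$ at $r$ is the linear function $\hat T$. It depends on $r$ only through the posterior. Adding an affine function to a utility changes no incentives.

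**Definition 1.** An *equilibrium* is a pure Nash equilibrium $(X,\Sigma)$ for some $E$ and $S$ as above. Its *outcome* is the induced distribution $\tau$ of posteriors.

The uninformative outcome is always an equilibrium outcome.

**Proposition 1.** *In an equilibrium, the mediator could not gain even with more signals. Moreover, there is $\lambda\in\mathbb R^E$ such that $\hat u_M(fX)\le f\cdot\lambda$ for every $f\in\mathbb R_+^E$, with equality when $f$ is a row of $\Sigma$.*

*Proof.* Let $W(y)$ be the supremum of $\sum_i\hat u_M(f_iX)$ over finite decompositions $y=\sum_if_i$ in $\mathbb R_+^E$. Garblings are decompositions of the all-ones vector $\mathbf 1$. Given one, rescaling its terms optimally, subject to their sum being $\mathbf 1$, is a linear program. It has a solution with at most $|E|\le|S|$ nonzero terms. Hence the mediator's equilibrium payoff is $W(\mathbf 1)$.

The function $W$ is finite, concave and positively homogeneous. A supergradient $\lambda$ at $\mathbf 1$ therefore satisfies $W(f)\le f\cdot\lambda$ and $W(\mathbf 1)=\mathbf 1\cdot\lambda$. Summing over the rows of $\Sigma$ forces equality for each row. ∎

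An equilibrium thus extends to larger spaces: treat new messages like an existing one and leave new signals unused. Imposing Kosenko's convention $|S|=|E|\ge n$ would give the same outcomes.

### 2.1 Building Intuition: A Small Taste for High Ratings

Let the good state have probability $1/3$, and let

$$u_S(\beta)=-(\beta-\tfrac14)^2(\beta-\tfrac34)^2,\qquad u_M(\beta)=u_S(\beta)+\varepsilon(\tfrac12-\beta)^3. \tag{1}$$

The sender would like a high rating to be issued with probability $1/16$ in the bad state and $3/8$ in the good state. After an affine adjustment, the cubic term is flat at $1/4$ and $3/4$ and larger at $3/4$. It acts as a small reward for each high rating.

The mediator upgrades some low messages, and the sender compensates by sending fewer high ones. This continues until she never sends the high message in the bad state. He now produces all the false positives, and slightly more than she wants.

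But he never downgrades. She can therefore make the *low* rating occur with probabilities exactly $1/16$ and $3/8$, and let it carry the good news. This restores her optimum and upsets the only candidate. Theorem 5.1 confirms that, for small $\varepsilon>0$, every equilibrium of (1) is uninformative.

## 3 Binary Model

Let $\Omega=\{0,1\}$, and identify beliefs, including $\pi$, with the probability of state 1. Let $\tau$ be a nondegenerate, finitely supported distribution with mean $\pi$.

**Definition 2.** An interval $[\mu_L,\mu_H]\subseteq[0,1]$ containing $\operatorname{supp}\tau$ is a *basin* for $\tau$ if some affine $\ell$ satisfies $\ell\ge u_M$ on the interval and $\ell=u_M$ on $\operatorname{supp}\tau$.

To a basin we attach a square of experiments, each with one signal for every $\beta\in\operatorname{supp}\tau$:

$$B^z(\beta\mid\omega)=\tau(\beta)\bigl[1+z_\omega(\beta-\pi)\bigr],\qquad z_0,z_1\in\Bigl[-\frac1{\mu_H-\pi},\ \frac1{\pi-\mu_L}\Bigr]. \tag{2}$$

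The point $z^\circ=(-1/(1-\pi),\,1/\pi)$ lies in the square and induces $\tau$.

**Theorem 3.1.** *With two states and bounded utilities, $\tau$ is an equilibrium outcome if and only if at least one of the following holds.*

*(a) $\tau$ is optimal for the sender without a mediator, and the mediator weakly prefers it to each of its finitely supported mean-preserving contractions.*

*(b) $\tau$ has a basin for which $z^\circ$ maximizes $U_S(B^z)$ over the square in (2).*

*In case (b), the outcome is attained with two messages and $|\operatorname{supp}\tau|$ signals.*

*Proof.* Under (a), let the sender induce $\tau$ and let $\Sigma$ be the identity.

Under (b), let the sender use two messages with posteriors $\mu_L$ and $\mu_H$. Let the two columns of $\Sigma$ be given by (2) at the left and right endpoints of the range of $z_\omega$. Her feasible experiments are then exactly the $B^z$. Her messages have probabilities $(\mu_H-\pi)/(\mu_H-\mu_L)$ and $(\pi-\mu_L)/(\mu_H-\mu_L)$, so by Bayes' rule her strategy yields

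$$z_1=\frac{\mu_H-\mu_L}{\pi(\mu_H-\mu_L)},\qquad z_0=\frac{(1-\mu_H)-(1-\mu_L)}{(1-\pi)(\mu_H-\mu_L)}.$$

This is $z^\circ$, so she is best responding. Every garbling keeps posteriors in the basin and pays the mediator at most $\ell(\pi)$, which he receives.

Conversely, let $(X,\Sigma)$ be an equilibrium with outcome $\tau$. A used message $e$ has a row $x_e$, a probability $m_e$ and a posterior $\mu_e$. Let $L$ and $H$ be used messages with the lowest and highest posteriors, so $\mu_L<\pi<\mu_H$.

Suppose that columns $L$ and $H$ of $\Sigma$ have disjoint supports. The sender can then transmit any two-message experiment without noise. Two messages suffice for unmediated persuasion with two states, so $\tau$ is optimal for her. Proposition 1 gives the rest of (a).

Otherwise some row $f$ of $\Sigma$ has $f_L,f_H>0$. Define the affine function $\ell$ by $\hat\ell(x_L)=\lambda_L$ and $\hat\ell(x_H)=\lambda_H$. Proposition 1, applied to vectors supported on $\{L,H\}$, gives $u_M\le\ell$ on $[\mu_L,\mu_H]$.

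Write any row of $X$ as $x_e=ax_L+a'x_H$ with $a,a'\ge0$. For small $t>0$, the vector $f'=f+t(\mathbf 1_e-a\mathbf 1_L-a'\mathbf 1_H)$ is nonnegative and $f'X=fX$. Hence $f\cdot\lambda\le f'\cdot\lambda$, that is, $\lambda_e\ge\hat\ell(x_e)$. Every row $f''$ of $\Sigma$ therefore satisfies

$$\hat u_M(f''X)=f''\cdot\lambda\ge\hat\ell(f''X)\ge\hat u_M(f''X).$$

So $[\mu_L,\mu_H]$ is a basin.

For $z$ in its square, $X^z(e\mid\omega)=m_e[1+z_\omega(\mu_e-\pi)]$ is a valid experiment on the used messages. Under $\Sigma X^z$, signals that originally shared a posterior have proportional rows, and merging them gives $B^z$. The sender does not gain from this deviation, so (b) holds. ∎

A larger basin gives a smaller square, so for continuous $u_M$ only the largest basin needs checking.

**Observation 1.** If $\tau$ has two posteriors, (a) implies (b). The interval between them is a basin, since otherwise the mediator would pool a little of their mass at a point where $u_M$ exceeds the chord.

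## 4 Almost Common Interests

We return to any finite number of states.

**Definition 3.** A continuous utility $u$ is *regular* if some affine $\ell\ge u$ touches it at exactly $k\ge2$ beliefs $\beta_1,\dots,\beta_k$, and:

- these beliefs have full support and are affinely independent;
- $\pi=\sum_s o_s\beta_s$ for a probability vector $o$ with positive entries;
- near each $\beta_s$, $u$ is $C^2$ with negative definite Hessian on the simplex.

For example, $-\prod_s|\beta-\beta_s|^2$ is regular for any such beliefs. We subtract $\ell$, so that $u\le0$ and the optimal value is zero. The unique optimal outcome $\tau^*$ is induced by

$$B^*(s\mid\omega)=o_s\beta_s(\omega)/\pi_\omega,$$

a positive $k\times n$ matrix of rank $k$.

A *bias* is a $C^2$ function $v$ of the posterior, with associated payoff $V(B)$. The *$\varepsilon$-game* has $u_S=u$ and $u_M=u+\varepsilon v$.

**Definition 4.** A bias is *harmless* if the $\varepsilon$-games have equilibria whose outcomes converge to $\tau^*$ as $\varepsilon\downarrow0$. It is *fatal* if there is $\eta>0$ such that, for all small $\varepsilon>0$, every equilibrium pays the sender at most $-\eta$.

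The loss $\eta$ depends neither on $\varepsilon$ nor on the message and signal spaces. The mediator suffers it too, up to $O(\varepsilon)$.

### 4.1 Local Equilibria

On the stochastic $k\times n$ matrices, $U$ has zero gradient and negative definite Hessian at $B^*$. Indeed, each $\hat u(B_s)$ is locally concave, with zero curvature only along $B^*_s$. A perturbation that only rescales the linearly independent rows cannot preserve their sum.

Fix an open convex neighborhood $\mathcal N$ of $B^*$ on which $U+\varepsilon V$ is $C^2$ and strictly concave for all small $\varepsilon\ge0$.

**Definition 5.** A *local equilibrium* is a pair $(X,\Sigma)$, with $k$ signals and any finite number of messages, such that $\Sigma X\in\mathcal N$ and neither player has a feasible direction of first-order improvement.

By concavity, this says that no deviation that stays in $\mathcal N$ is profitable. Call a nontrivial row permutation of $B^*$ a *relabeling*.

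**Proposition 2.** *Let $u$ be regular, fix $v$, and let $\varepsilon\to0$ along a sequence.*

*(a) Take equilibria whose sender payoffs tend to zero. Eventually each has exactly $k$ posteriors. Deleting unused messages and signals, and merging signals with equal posteriors, gives local equilibria with $\Sigma X\to B^*$.*

*(b) Take local equilibria with $\Sigma X\to B^*$. Eventually the mediator has no profitable deviation. The experiments resulting from profitable deviations of the sender can accumulate only at relabelings.*

*Proof.* Choose disjoint open balls $D_s$ around the $\beta_s$ on which $u_M$ is strictly concave for small $\varepsilon$. Outside them, $u_M$ is bounded above by a negative constant.

(a) By compactness and uniqueness, the outcomes converge to $\tau^*$. Two distinct posteriors in one ball could be profitably pooled. So each $D_s$ contains exactly one posterior, which tends to $\beta_s$ and has probability tending to $o_s$. The tangent $T_s$ to $u_M$ there tends uniformly to zero.

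Suppose a signal with row $r\ne0$ has its posterior outside the balls. Moving a small fraction of it into a signal with posterior in $D_1$ changes the mediator's payoff at rate $\hat T_1(r)-\hat u_M(r)>0$. Hence no such signal exists.

The first-order conditions hold on the used messages and signals. They survive merging because the derivative of $\hat u$ depends only on the posterior.

(b) With $T_s$ as above, $u_M\le\max_sT_s$ everywhere. This holds by concavity inside the balls and by the negative bound outside. So any garbling pays the mediator at most $\sum_e\max_s\hat T_s(x_e)$, where the $x_e$ are the rows of $X$. His first-order condition says that he attains this bound.

A limit of the sender's profitable deviations is an optimal $k\times n$ experiment, hence a row permutation of $B^*$. Concavity on $\mathcal N$ excludes $B^*$ itself. ∎

### 4.2 When Local Equilibria Survive

Let $Q$ be the simplex of distributions over the $k$ signals, and let $P\subset\operatorname{int}Q$ be the convex hull of the columns of $B^*$. Let $\Lambda$ be the polytope of strategy pairs with $k$ messages and $k$ signals, and put

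$$Z=\{(X,\Sigma)\in\Lambda:\ \Sigma X=B^*\}.$$

On $Z$ the matrix $\Sigma$ is invertible and determines $X$. Through the columns of $\Sigma$, we identify $Z$ with the ordered simplices $K$ such that $P\subseteq K\subseteq Q$.

**Theorem 4.1.** *Let $u$ be regular, and let $Z_0$ be a connected component of $Z$ with nonzero Euler characteristic.*

*(a) For every bias and all small $\varepsilon$, there are local equilibria in $\Lambda$ whose distance to $Z_0$ tends to zero with $\varepsilon$.*

*(b) If no simplex in $Z_0$ contains all the columns of a relabeling, every bias is harmless.*

*Every component of $Z$ has Euler characteristic one if $k=2$, or if $k=3$ and each signal has probability above $1/2$ in some state.*

We use three standard facts.

- A point in the closure of a semialgebraic set is the endpoint of an analytic arc that otherwise lies in the set (Bochnak, Coste and Roy 1998).
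- For a nonnegative polynomial $f$ on a polytope, the inclusion of $\{f=0\}$ in $\{f\le r\}$ is a homotopy equivalence for small $r>0$ (Durfee 1983).
- The fixed point index is invariant under homotopies with no fixed points on the boundary. For a self-map of a compact triangulable space that is homotopic to the identity, the total index is the Euler characteristic (McLennan 2018).

*Proof.* **Step 1.** Fix $\kappa>0$. We claim that, for $B=\Sigma X\ne B^*$ close enough to $B^*$, there is no matrix $g$ of norm one such that

$$\langle g,B^*-B\rangle\ge\kappa|B-B^*|$$

and $(X,\Sigma)$ satisfies the first-order condition for maximizing $\langle g,\Sigma X\rangle$ on $\Lambda$.

Otherwise there is an analytic arc $(X_t,\Sigma_t,g_t)$ of such triples with $B_t\to B^*$ as $t\downarrow0$. We may take $(X_t,\Sigma_t)$ in the relative interior of one face of $\Lambda$ for $t>0$. Both directions along the arc are then feasible, so $\langle g_t,B_t'\rangle=0$. Write $B_t-B^*=t^jD+O(t^{j+1})$ with $D\ne0$. It follows that $\langle g_0,D\rangle=0$, whereas the displayed inequality gives $-\langle g_0,D\rangle\ge\kappa|D|$.

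**Step 2.** Let $f=|\Sigma X-B^*|^2$. For small $\rho$, the component $N$ of $\{f\le\rho^2\}$ containing $Z_0$ has $\chi(N)=\chi(Z_0)\neq0$.

Given payoffs for the two players, let $\Psi$ move each strategy a small fixed step along its own payoff gradient and then project onto $\Lambda$. Its fixed points are the solutions of the first-order conditions.

When both payoffs are $-f$, the map $\Psi$ is a projected gradient step, which does not increase $f$ for any small step size. It therefore maps $N$ into itself, and shrinking the step gives a homotopy to the identity. Its total index on $N$ is $\chi(N)$.

Now deform the common payoff linearly from $-|B-B^*|^2$ to $U(B)$. There are constants $m,m'>0$ such that, near $B^*$, every gradient $g$ along the deformation satisfies

$$\langle g,B^*-B\rangle\ge m|B-B^*|^2,\qquad |g|\le m'|B-B^*|.$$

Step 1 with $\kappa=m/m'$ shows that, for small $\rho$, no fixed point lies on the boundary of $N$ in $\Lambda$. By compactness, none appears there when we add $\varepsilon V$ to the mediator's payoff, for small $\varepsilon$. The index stays nonzero, so $N$ contains a local equilibrium. As $\rho$ is arbitrarily small, (a) follows.

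Part (b) follows from Proposition 2(b), because the sender can only produce columns in the convex hull of the columns of $\Sigma$.

**Step 3.** If $k=2$, each endpoint of $K$ ranges over an interval, and $Z$ consists of two rectangles.

For $k=3$ we follow Mond, Smith and van Straten (2003). By symmetry, consider counterclockwise triangles $(\sigma_1,\sigma_2,\sigma_3)$. Push the vertices radially from a fixed interior point of $P$ to $\partial Q$. This only enlarges the triangle.

For $y\in\partial Q$, let $\varphi(y)$ be the farthest counterclockwise point of $\partial Q$ such that $P$ lies weakly to the left of the chord from $y$ to $\varphi(y)$. The map $\varphi$ is continuous because $P\subset\operatorname{int}Q$. Slide $\sigma_2$ forward to $\varphi(\sigma_1)$, and then $\sigma_3$ forward to $\varphi(\sigma_2)$. Each slide shrinks the part of $Q$ cut off by the next side, so the triangle contains $P$ throughout and cannot degenerate. This is a deformation retraction onto triangles determined by $\sigma_1$, and so onto a compact subset of the circle $\partial Q$.

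Under the hypothesis, each triangle in $Z$ has, for each $s$, a vertex whose $s$th coordinate exceeds $1/2$. These three vertices are distinct, so the midpoint of a side of $Q$ is never a vertex. The subset of the circle is therefore proper, and its components are contractible. ∎

**Example.** Part (b) applies to an open set of three-state experiments. Let $B^\circ$ have columns $(.9,.1,0)$, $(0,.8,.2)$ and $(.3,0,.7)$, with convex hull $P^\circ$. A triangle in $Q$ near $P^\circ$ has only one vertex near each side of $Q$. If it contains $P^\circ$, it must therefore equal $P^\circ$. No nontrivial permutation of coordinates maps $P^\circ$ into itself.

By compactness, as a positive $B^*$ approaches $B^\circ$, the component containing $K=P$ shrinks to $P^\circ$. For such $B^*$ close enough to $B^\circ$, every bias is harmless.

## 5 Two Sources of Collapse

### 5.1 Two States: Exchanging the Ratings

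With two states we have $k=2$, so local equilibria always survive. The remaining danger is relabeling, which Kosenko calls the use of "perverse" signals.

Describe an experiment by $b=(b_0,b_1)$, the probabilities of the high signal in the two states, so that $0<b_0^*<b_1^*<1$. Call the optimum *asymmetric* if $b_0^*+b_1^*\ne1$. After renaming the states if necessary, an asymmetric optimum has $b_0^*+b_1^*<1$. In this sense the high rating is the rarer one.

**Theorem 5.1.** *Let $n=2$, let $u$ be regular with $b_0^*+b_1^*<1$, and let $(c_0,c_1)=\nabla V(b^*)$.*

*(a) The bias is fatal if*

$$c_1>0\quad\text{and}\quad c_0(1-b_0^*)+c_1(1-b_1^*)>0. \tag{3}$$

*It is harmless if either expression in (3) is negative.*

*(b) Suppose (3) holds, $u$ and $v$ are $C^4$ on $[0,1]$, $u''''<0$, and $u''(\pi)\neq0$. Then for all small $\varepsilon>0$, every equilibrium is uninformative.*

Game (1) has $b^*=(1/16,3/8)$ and $c=(1/24,1/48)$, and satisfies the hypotheses of (b).

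*Proof.* (a) Consider a local equilibrium with two messages and $b$ near $b^*$. Let $\sigma_L\le b_0<b_1\le\sigma_H$ be the probabilities of the high signal after the two messages. Write $g=\nabla U(b)$, and evaluate $c=\nabla V$ at $b$.

The sender's conditions are $g_0\le0$, with equality unless $b_0=\sigma_L$, and $g_1\ge0$, with equality unless $b_1=\sigma_H$. Given these, the mediator's conditions are

$$g_0(\sigma_H-b_0)+\varepsilon A_L\le0,\quad\text{with equality unless }\sigma_L=0, \tag{4}$$

$$g_1(b_1-\sigma_L)+\varepsilon A_H\ge0,\quad\text{with equality unless }\sigma_H=1, \tag{5}$$

where

$$A_L=(c_0+c_1)(\sigma_H-b_0)-c_1(b_1-b_0),\qquad A_H=(c_0+c_1)(b_0-\sigma_L)+c_1(b_1-b_0).$$

Suppose (3) holds but the bias is not fatal. By Proposition 2(a), there are equilibrium outcomes with two posteriors and $b\to b^*$ along a sequence $\varepsilon\downarrow0$. By Theorem 3.1 and Observation 1, we may take these equilibria to have two messages and two signals.

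Condition (3) holds at $b$ as well, and it implies $c_0+c_1>0$. Thus $A_H>0$, and (5) gives $\sigma_H=1$. Then $A_L=c_0(1-b_0)+c_1(1-b_1)>0$, and (4) gives $g_0<0$. So $\sigma_L=b_0$ and $U(b)<0$.

The sender's feasible set is $[b_0,1]^2$. Since $1-b_1^*>b_0^*$, it eventually contains $(1-b_0^*,1-b_1^*)$, which pays her zero. This contradicts equilibrium.

Now suppose that one expression in (3) is negative, and take the local equilibria of Theorem 4.1(a). If $\sigma_H=b_1$, the relabeling is bounded away from the sender's feasible set, because $1-b_0^*>b_1^*$. If $g=0$, she already has her optimum. In both cases Proposition 2(b) gives an equilibrium.

The remaining case has $g_1=0$, $g_0<0$ and $\sigma_L=b_0>0$. Here (5) gives $c_1\ge0$ and (4) gives $A_L>0$. Hence $c_0+c_1>0$, and

$$c_0(1-b_0)+c_1(1-b_1)\ge A_L>0.$$

Both expressions in (3) are then nonnegative at $b$, which is impossible near $b^*$.

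(b) Suppose there are informative equilibria along a sequence $\varepsilon\downarrow0$. The sender's unique optimum has two posteriors, so by Observation 1 each outcome satisfies Theorem 3.1(b).

For small $\varepsilon$, $u_M''$ is strictly concave. Between any two posteriors, $u_M-\ell$ has an interior minimum, where $u_M''\ge0$. If there were three posteriors, strict concavity would give $u_M''>0$ at the middle one. This is impossible at a local maximum of $u_M-\ell$. So there are two posteriors, $y_L<\pi<y_H$.

For a function $w$ whose chord over $[y_L,y_H]$ has slope $m$, set

$$s_L(w)=m-w'(y_L),\qquad s_H(w)=w'(y_H)-m.$$

The basin condition gives $s_L(u_M),s_H(u_M)\ge0$.

Suppose $y_L>0$ and $s_L(u_M)>0$. Then the basin begins at $y_L$, so $z_1^\circ$ is interior in (2). Setting the sender's derivative in $z_1$ to zero gives

$$(1-y_L)s_L(u)+(1-y_H)s_H(u)=0. \tag{6}$$

Replacing $u$ by $u_M$ changes the left side by $O(\varepsilon)$ and makes both terms nonnegative. Since $1-y_L>1-\pi$, we conclude that $s_L(u_M)=O(\varepsilon)$ whenever $y_L>0$. Symmetrically, $s_H(u_M)=O(\varepsilon)$ whenever $y_H<1$.

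Pass to a subsequence along which $y_L$ and $y_H$ converge. They cannot both tend to $\pi$. If $u''(\pi)<0$, there would be no basin. If $u''(\pi)>0$, then $s_L$ and $s_H$ would be positive for both players, contradicting (6).

The limiting chord is thus nondegenerate. It lies above $u$ between its endpoints and is tangent at each endpoint in $(0,1)$. At such an endpoint $u''\le0$, while $u''\ge0$ somewhere strictly between the endpoints. Strict concavity of $u''$ makes $u$ concave beyond that endpoint.

The line through the chord therefore dominates $u$ on all of $[0,1]$, so its height at $\pi$ is the optimal value. The sender's equilibrium payoffs converge to this height, contradicting (a). ∎

### 5.2 Three or More Signals: Rotating the Ratings

One might hope to rescue communication by forbidding the sender to relabel the ratings. With three or more signals this need not help, because local equilibria can also disappear.

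**Theorem 5.2.** *Let $u$ be regular. Suppose that one of the following holds.*

*(a) $k\ge3$, every state and every optimal signal has probability at least $\alpha$, and $|\beta_s(\omega)/\pi_\omega-1|<\alpha^3$ for all $s,\omega$.*

*(b) $n=k=3$, and $B^*$ has diagonal entries $a$ and off-diagonal entries $(1-a)/2$, where $1/3<a<1/2$.*

*Then there is a nonempty open cone of biases in $C^2$ with the following property. For each of them, some neighborhood of $B^*$ contains the experiment of no local equilibrium, for any small $\varepsilon>0$ and any number of messages. In particular, these biases are fatal.*

By Theorem 4.1, the constant $1/2$ in (b) is sharp for local equilibria. When $a>1/2$, they survive every small bias.

In case (b), the mediator we construct slightly prefers that state $j$ be mistaken for $j+1$ rather than $j-1$, modulo three. He would like to turn the polytope spanned by the columns of $\Sigma$, and the sender would like to undo the turn. They can come to rest only if that polytope is wedged against $P$ or the boundary of $Q$. We show that the contact forces cannot balance.

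*Proof.* **Step 1: eliminating the messages.** Let $H=\{y\in\mathbb R^k:\sum_sy(s)=0\}$. At a local equilibrium, let $b_\omega$ and $\sigma_e$ be the columns of $B$ and $\Sigma$. Let $g_\omega$ and $c_\omega$ be the derivatives of $U$ and $V$ in $b_\omega$, viewed as linear functionals on $H$. The facet $Q_s=\{q\in Q:q(s)=0\}$ has outward normal $\nu_s(y)=-y(s)/o_s$.

The sender's condition is $g_\omega(\sigma_e-b_\omega)\le0$ for all $e,\omega$. The mediator's condition is that $\sigma_e$ maximize

$$h_e=\sum_\omega X(e\mid\omega)(g_\omega+\varepsilon c_\omega)$$

over $Q$. Thus $h_e=\sum_sw_{es}\nu_s$, where $w_{es}\ge0$, and $w_{es}=0$ unless $\sigma_e\in Q_s$.

Set $p_s=\sum_ew_{es}$ and $q_s=\sum_ew_{es}\sigma_e/p_s\in Q_s$, choosing any $q_s\in Q_s$ if $p_s=0$. Every $b_{\omega'}$, and every $q_s$ with $p_s>0$, is an average of the $\sigma_e$. Hence

$$g_\omega(b_{\omega'}-b_\omega)\le0,\qquad p_s\,g_\omega(q_s-b_\omega)\le0. \tag{7}$$

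For any affine map $\xi:Q\to H$, computing $\sum_eh_e(\xi(\sigma_e))$ in two ways gives, with $\theta=\varepsilon$,

$$\sum_\omega(g_\omega+\theta c_\omega)\bigl(\xi(b_\omega)\bigr)=\sum_sp_s\,\nu_s\bigl(\xi(q_s)\bigr). \tag{8}$$

Call $(B,c)$ *unbalanced* if (7) and (8), with $p\ge0$, $q_s\in Q_s$ and $\theta\in\mathbb R$, force $(g,p,\theta)=0$. This is an open condition on $(B,c)$: the system is closed and homogeneous in $(g,p,\theta)$, so nonzero solutions can be normalized to lie in a compact set.

If $(B^*,\nabla V(B^*))$ is unbalanced, there is therefore no local equilibrium near $B^*$ with $\varepsilon\ne0$. Proposition 2(a) then shows that $v$ is fatal. The set of such $v$ is an open cone.

Every $c$ equals $\nabla V(B^*)$ for some smooth $v$. To see this, represent each $c_\omega$ by a vector in $\mathbb R^k$, and take $v(\beta)=\sum_\omega c_\omega(s)\beta(\omega)/\pi_\omega$ near $\beta_s$. It remains to find one $c$ for which $(B^*,c)$ is unbalanced.

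**Step 2: case (a).** The vectors $d_\omega=b^*_\omega-o$ span $H$, and $\sum_\omega\pi_\omega d_\omega=0$. Give $H$ the inner product for which

$$\sum_\omega\pi_\omega\langle d_\omega,y\rangle^2=|y|^2\quad\text{for all }y,$$

and identify functionals with vectors. Then $|d_\omega|\le\alpha^{-1/2}$. Also $|\nu_s|<\alpha^3$, because $\nu_s(d_\omega)=1-\beta_s(\omega)/\pi_\omega$.

Since $\dim H\ge2$, there is a nonzero antisymmetric operator $J$ on $H$. Take $c_\omega=\pi_\omega Jd_\omega$. The terms involving $c$ in (8) vanish when $\xi$ is constant. They also vanish when $\xi(q)=A(q-o)$ with $A$ symmetric, since they sum to $\theta\operatorname{tr}(J^\top A)$. With $y_s=q_s-o$, we obtain

$$\sum_\omega g_\omega=\sum_sp_s\nu_s,\qquad \sum_\omega\langle g_\omega,Ad_\omega\rangle=\sum_sp_s\langle\nu_s,Ay_s\rangle\quad(A\text{ symmetric}). \tag{9}$$

By (7), $t_\omega=\langle g_\omega,d_\omega\rangle$ equals $\max_{\omega'}\langle g_\omega,d_{\omega'}\rangle$. It is positive unless $g_\omega=0$. As $\langle\nu_s,y_s\rangle=1$, taking $A=I$ gives $\sum_\omega t_\omega=\sum_sp_s$.

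If this sum is zero, then $g=0$ and $p=0$, and $\xi(q)=J(q-o)$ gives $\theta=0$. Otherwise normalize the sum to one. We derive a contradiction.

Fix $s$ with $p_s>0$. By (7), $\langle g_\omega,y_s\rangle\le t_\omega$. By (9), these numbers sum over $\omega$ to at least $1-1/\alpha$, because $\langle\nu_{s'},y_s\rangle=1-q_s(s')/o_{s'}$. Hence

$$|\langle g_\omega,y_s\rangle|\le1/\alpha\quad\text{for every }\omega.$$

So the operator $G=\sum_sp_sy_sy_s^\top$ satisfies $|G^{1/2}g_\omega|\le1/\alpha$.

Take $A=G(G+L^2I)^{-1}$ with $L=\alpha^{-5/2}$. Applying the inequality $\sqrt x/(x+L^2)\le1/(2L)$ to the eigenvalues of $G$ gives

$$|Ag_\omega|\le\frac1{2L\alpha},\qquad \sum_sp_s|(I-A)y_s|^2=\operatorname{tr}\bigl((I-A)^2G\bigr)\le\frac{nL^2}4.$$

Using (9), the Cauchy–Schwarz inequality and $n\le1/\alpha$, we find

$$1=\sum_\omega\langle Ag_\omega,d_\omega\rangle+\sum_sp_s\langle\nu_s,(I-A)y_s\rangle<\frac{n}{2L\alpha^{3/2}}+\frac{\alpha^3\sqrt n\,L}{2}\le1.$$

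This is the required contradiction.

**Step 3: case (b).** Identify the plane of $Q$ with $\mathbb C$, placing the vertices at $\zeta^s$, where $\zeta=e^{2\pi i/3}$ and $s\in\mathbb Z_3$. Then

$$b_j^*=\delta\zeta^j,\qquad\delta=(3a-1)/2\in(0,1/4).$$

Represent functionals by complex numbers through $g(y)=\operatorname{Re}(\bar gy)$. After rescaling each $p_s$, we may take $\nu_s=-\zeta^s$. Choose $c_j=i\zeta^j$.

Write $g_j=\zeta^j\gamma_j$ and $p_sq_s=-\zeta^s\gamma'_s/2$. Since $q_s\in Q_s$, we have $\operatorname{Re}\gamma'_s=p_s$, and $\gamma'_s$ lies in the sector $|\arg|\le60^\circ$. The first inequality in (7) puts $\gamma_j$ in the same sector. The second becomes

$$\operatorname{Re}\bigl(\zeta^{s-j}\bar\gamma_j\gamma'_s\bigr)+2\delta\operatorname{Re}\gamma_j\operatorname{Re}\gamma'_s\ge0. \tag{10}$$

Expand both triples in characters of $\mathbb Z_3$:

$$\gamma_j=\Gamma+x\zeta^{-j}+\bar y\zeta^j,\qquad \gamma_s'=\Gamma'+x'\zeta^{-s}+\bar y'\zeta^s.$$

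Apply (8) to constant maps, to the identity, and to the maps $q\mapsto w\bar q$ with $w\in\mathbb C$. The terms involving $c$ vanish each time, and we obtain, respectively,

$$x'+y'=-2x,\qquad \operatorname{Re}\Gamma'=2\delta\operatorname{Re}\Gamma,\qquad y'=2\delta y. \tag{11}$$

Set $s=j+r$ with $r=\pm1$, and let $\kappa=\zeta^r$. By (11),

$$\tfrac13\sum_j\operatorname{Re}(\kappa\bar\gamma_j\gamma'_{j+r})=\operatorname{Re}(\kappa\bar\Gamma\Gamma')-2|x|^2-2\delta\operatorname{Re}(\bar xy)-\delta|y|^2,$$

$$\tfrac13\sum_j\operatorname{Re}\gamma_j\operatorname{Re}\gamma'_{j+r}=\operatorname{Re}\Gamma\operatorname{Re}\Gamma'+\tfrac12|x|^2-\operatorname{Re}(\kappa\bar xy).$$

Since $|1+\kappa|=1$, averaging (10) over $j$ gives

$$\operatorname{Re}(\kappa\bar\Gamma\Gamma')+2\delta\operatorname{Re}\Gamma\operatorname{Re}\Gamma'\ \ge\ \delta\,|x+(1+\kappa)y|^2+2(1-\delta)|x|^2\ \ge\ 0. \tag{12}$$

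The averages $\Gamma$ and $\Gamma'$ lie in the sector, so $\bar\Gamma\Gamma'$ has argument between $-120^\circ$ and $120^\circ$. For one of the two choices of $r$, therefore,

$$\operatorname{Re}(\kappa\bar\Gamma\Gamma')\le-\tfrac12|\Gamma||\Gamma'|\le-\tfrac12\operatorname{Re}\Gamma\operatorname{Re}\Gamma'.$$

As $2\delta<1/2$, (11) and (12) force $\operatorname{Re}\Gamma=\operatorname{Re}\Gamma'=0$. The sector conditions then give $g=0$ and $p=0$. Finally, $\xi(q)=iq$ in (8) gives $\theta=0$. ∎

## 6 Concluding Remarks

Closeness of preferences does not guarantee an informative pure equilibrium between a sender and a mediator. The two can divide a given experiment between them in many ways, and a small bias makes them contest the division. Whether the contest has a rest point depends on the direction of the bias and on the geometry of the optimal experiment.

The negative results concern exact equilibria in which the sender plays a pure strategy. They cover finite randomization by the mediator, who can append his draw to the signal. They do not cover a sender whose random choice of experiment is seen by the receiver but hidden from the mediator. Nor do they exclude approximate equilibria, since the mediator gains at most $O(\varepsilon)$ by departing from the common optimum. Regularity excludes receivers with finitely many actions, although Theorem 3.1 includes them.

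Two problems remain open. We have characterized all equilibrium outcomes only for two states. With three or more signals, we have located the exact threshold for the survival of local equilibria only in the symmetric three-state family. We do not know whether a zero Euler characteristic for every component of $Z$ always permits a bias that destroys them.
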